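# Sharp Dimension Thresholds for Kernel Mean Matching under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights for covariate shift are often computed by kernel mean matching (KMM) after dimension reduction, on the grounds that their error grows with the number of features. This paper determines when the weights are consistent as a function of the number of irrelevant features, for a product kernel and independent, symmetrically distributed features. The answer is not monotone. It changes at three sharp thresholds, all logarithmic in the sample size, whose constants are the Rényi entropies of orders 0, 1 and ∞ of the spectrum of the one-feature kernel. As features are added to discrete data, the weights are consistent, then inconsistent, then consistent again, and finally uniform. Removing features that carry no information can therefore destroy consistency. We also find the exact leading bias of the reweighted risk in the second consistent range. The main tool is a bound on the KMM objective that loses no logarithmic factor, although the points are random and the weights are confined to a box.

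## 1 Introduction

Suppose that we observe $n$ labeled points with features drawn from a source distribution $P$, and $m$ unlabeled points from a target distribution $Q$. Under covariate shift, the label has the same conditional law in both domains. Weighting the source loss by the density ratio $\beta=dQ/dP$ then recovers the target risk. KMM [1, 2] computes weights in a box $[0,B]$ by matching the kernel means of the two samples.

Stojanov, Gong, Carbonell and Zhang [3] studied the effect of dimension on this procedure. For a product kernel and independent features, they proved a risk bound that grows exponentially with the dimension, and they proposed running KMM on a low-dimensional representation. An upper bound, however, does not tell us whether the weights improve when a feature is removed.

We settle this question for a family of models with their product structure. The informative features are accompanied by $r$ independent features that are neither shifted nor related to the label. The true ratio is then the same for all $r$, so any change in error is due to the estimator. We prove both consistency and inconsistency, with matching constants in the thresholds.

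**Related Work** The analyses in [2, 4, 5, 6] control KMM by comparing its objective with that of the true weights. They bound risks or weighted means, and they do not determine when the weights converge. With an explicit quadratic penalty, kernel balancing weights do converge [7]. Recent work on weighting in a learned latent space proves rates for other ratio estimators [8].

The idea that many weak directions act as a ridge penalty comes from work on interpolation [9, 10, 11]. The prediction that a power-law spectrum leaves a constant error is due to Mallinar et al. [12], and Medvedev et al. [13] study slowly growing dimension. Both use nonrigorous risk formulas for unconstrained regression. The near-orthogonality of random product vectors below the entropy rate underlies the quantum coding theorem of Hausladen et al. [14]. Our consistency proof builds on these ideas.

The inconsistency proof needs a new ingredient, because it must respect the box and cannot lose a logarithm. General bounds for kernel quadrature on independent points use signed weights and lose a logarithm [15]. For Sobolev spaces, that logarithm can be removed by geometric arguments [16]. Theorem 3 below avoids it under a purely spectral condition, with bounded nonnegative weights.

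## 2 Motivation

In [3, Theorem 2], the term that accounts for the error of the weights contains the factor $\tilde\lambda^{-d/2}$. Here $d$ is the dimension and $\tilde\lambda<1$ is the smallest eigenvalue of the one-feature Gram matrices. This suggests that every additional feature does harm, even an unshifted one.

Consider a categorical feature whose distribution shifts, together with $r$ independent fair signs. On each sign use the kernel $\exp(-(u-u')^2/\sigma^2)$, with $e^{-4/\sigma^2}=0.8$. Our results give the following picture as $n=m\to\infty$. Logarithms are natural and the thresholds are rounded.

| Limit of $r/\log n$ | KMM weights |
|---|---|
| below 1.44 | converge to $\beta$ |
| 1.44 to 3.08 | stay away from $\beta$ |
| 3.08 to 9.49 | converge to $\beta$ |
| above 9.49 | converge to 1 |

Reducing $4\log n$ irrelevant features to $2\log n$ thus turns a consistent estimator into an inconsistent one. Where do these numbers come from, and what do they mean for the reweighted risk?

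## 3 Kernel Mean Matching with Irrelevant Features

### 3.1 The Model and the Estimator

Write $X=(Z,U_1,\dots,U_r)\in\mathcal Z\times\mathcal U^r$, where $Z$ plays the role of the reduced representation. Let
$$P=P_Z\otimes\mu^{\otimes r},\qquad dQ=\beta(z)\,dP,\qquad k(x,x')=k_Z(z,z')\prod_{l=1}^r k_U(u_l,u_l').$$
The spaces are compact metric spaces and the measures have full support. Both kernels are continuous, positive semidefinite and equal to 1 on the diagonal. Their integral operators $T_Z$ and $T_U$ are injective.

Let $P_n$ and $Q_m$ be the empirical measures of independent samples $x_1,\dots,x_n\sim P$ and $x'_1,\dots,x'_m\sim Q$. For a signed measure $\nu$, put $\nu f=\int f\,d\nu$ and $\|\nu\|_k^2=\iint k\,d\nu\,d\nu$. The KMM weights $\hat\beta$ minimize
$$L(w)=\|\nu_w\|_k,\qquad \nu_w=\frac1n\sum_{i=1}^n w_i\delta_{x_i}-Q_m,$$
subject to $w\in[0,B]^n$ and $|\frac1n\sum_i w_i-1|\le\xi$. Ties are broken by least Euclidean norm. We study the error
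$$\mathcal E_n=\frac1n\sum_{i=1}^n\big(\hat\beta_i-\beta(z_i)\big)^2 .$$

### 3.2 Three Entropies

The eigenvalues $\pi_0\ge\pi_1\ge\cdots$ of $T_U$ sum to 1. Their Rényi entropies of orders 0, 1 and ∞ are
$$H_0=\log|\mathcal U|,\qquad H_1=\sum_j\pi_j\log\frac1{\pi_j},\qquad H_\infty=\log\frac1{\pi_0},$$
with $H_0=\infty$ if $\mathcal U$ is infinite.

## 4 Theoretical Analysis

We make three assumptions, which are checked on examples in Section 5.

**A1** There is $b>0$ with $b\le\beta\le B-b$.

**A2** The eigenpairs $(\gamma_j,e_j)$ of $k_Z$ in $L^2(P_Z)$ satisfy $\sup_z\sum_j\gamma_j^s e_j(z)^2<\infty$ for every $s>0$. The same holds for the kernel $k_Z+1$.

**A3** A group of homeomorphisms acts transitively on $\mathcal U$ and preserves $\mu$ and $k_U$. Moreover $|\mathcal U|\ge2$, $k_U>0$, and $\sum_j\pi_j^s<\infty$ for every $s>0$.

Under A3, the constant function is an eigenfunction of $T_U$. By the Perron–Frobenius theorem, its eigenvalue is $\pi_0$ and is simple. Hence $0<H_\infty<H_1<H_0$.

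Throughout, $n\to\infty$, $m/n\to\kappa\in(0,\infty)$, $\xi\to0$, and
$$\frac{\log n}{r}\to\tau\in[0,\infty].$$
The other ingredients of the model are fixed, and random quantities converge in probability. All proofs are in the Appendix.

**Theorem 1:** *Assume A1–A3.*

*(i) If $\tau>H_0$ and $\mathcal Z$ is finite, then $\mathcal E_n\to0$.*

*(ii) If $H_1<\tau<H_0$, then for every $\varepsilon>0$ there is $c>0$ such that $\Pr(\mathcal E_n\ge c)\ge1-\varepsilon$ for all large $n$.*

*(iii) If $H_\infty<\tau<H_1$, then $\mathcal E_n\to0$.*

*(iv) If $\tau<H_\infty$, then $\frac1n\sum_i(\hat\beta_i-1)^2\to0$, and so $\mathcal E_n\to P\beta^2-1$.*

In (i), every cell is sampled many times and KMM is a ratio of histograms. Once $\tau<H_1$, almost all the trace of $k$ lies in eigenvalues far below $1/n$, and these add a ridge penalty to the objective. The shift is carried by eigenvalues of order $e^{-rH_\infty}$, which overcome the penalty in (iii) but not in (iv). In (ii), the penalty is too weak, and KMM fits sampling noise in a number of directions proportional to $n$. This happens even when there is no shift.

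The second consistent range does not depend on symmetry.

**Proposition 1:** *Assume A1. Let $\mu$ be any law, and let $k_U$ have unit diagonal and a pointwise expansion $\sum_j\pi_j\psi_j(u)\psi_j(u')$, where $\pi_j>0$ and $(\psi_j)$ is an orthonormal basis of $L^2(\mu)$. Put $H_*=\sum_j(\mu\psi_j)^2\log(1/\pi_j)$. If $H_*<\tau<H_1$, then $\mathcal E_n\to0$.*

We turn to the risk. Suppose that $Y\perp\!\!\!\perp X\mid Z$, and let $\ell(z,y)$ be a bounded loss with conditional mean $g(z)$ and conditional variance $v(z)$. As in [2, 3], consider the transductive error
$$\Delta_n=\frac1n\sum_{i=1}^n\hat\beta_i\,\ell(z_i,y_i)-Q_m g .$$

**Theorem 2:** *Assume A1–A3 and $\xi=0$.*

*(a) If $H_1<\tau<H_0$ and $\inf v>0$, then $\liminf n\,\mathbb E\Delta_n^2>P(\beta^2v)$.*

*(b) Let $H_\infty<\tau<H_1$. Suppose that $g-T_Za$ is constant for some bounded $a(z)$ with $Pa=0$. Then*
$$\Delta_n=-\frac{e^{rH_\infty}}{n}\big(Qa+o_P(1)\big)+\frac1n\sum_{i=1}^n\beta(z_i)\big(\ell(z_i,y_i)-g(z_i)\big)+o_P(n^{-1/2}).$$

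For $2H_\infty<\tau<H_1$, part (b) gives $\sqrt n\Delta_n\Rightarrow\mathcal N(0,P(\beta^2v))$. This is the label-noise variance under the true weights. By (a), removing enough irrelevant features to enter range (ii) makes the mean squared error strictly exceed it. If $\tau<2H_\infty$ and $Qa\ne0$, the bias in (b) dominates.

The key to Theorem 1(ii) is a result that needs no product structure. For a kernel with eigenpairs $(\lambda_\alpha,\varphi_\alpha)$ in $L^2(P)$, let
$$V_\lambda(x,x')=\sum_{\lambda_\alpha\ge\lambda}\varphi_\alpha(x)\varphi_\alpha(x').$$

**Theorem 3:** *Let $k$ be a continuous positive semidefinite kernel on a compact metric space, and let $P$ have full support. Let $b\le dQ/dP\le B-b$ with $b>0$, and let $m\ge\kappa n$ with $\kappa>0$. Suppose that, for some $s\in(0,1)$ and $A,\Lambda>0$,*
$$V_{t\Lambda}(x,x)\le A\,n\,t^{-s}\qquad\text{for all }x\text{ and all }t>0. \tag{1}$$
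*Then*
$$\mathbb E\min_{w\in[0,B]^n}L(w)\le C\sqrt\Lambda .$$
*The constant depends only on $A,b,B,\kappa,s$, and is uniform over $s$ in compact subsets of $(0,1)$.*

For example, uniformly bounded eigenfunctions and eigenvalues $\lambda_j\asymp j^{-1/s}$ give $L=O_P(n^{-1/(2s)})$. The usual comparison with the true weights gives only $O_P(n^{-1/2})$.

## 5 Examples

**Informative features.** A2 is immediate for finite $\mathcal Z$. In that case every $g$ has the form required in Theorem 2(b), since $T_Z$ is positive definite.

A2 also holds for the Gaussian kernel on a cube when $P_Z$ has a density bounded below. For both $k_Z$ and $k_Z+1$, the RKHS norm dominates every $C^q$ norm. The Gagliardo–Nirenberg inequality then gives $\|f\|_\infty\le C_\varepsilon\|f\|_2^{1-\varepsilon}\|f\|_{\mathcal H}^{\varepsilon}$ for arbitrarily small $\varepsilon$. Hence $\sum_{\gamma_j\ge t}e_j(z)^2\le C_\varepsilon^2t^{-\varepsilon}$, which implies A2.

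**Symmetric irrelevant features.** With the Gaussian kernel, A3 holds for fair signs, uniform one-hot vectors, and uniform points on a circle or sphere. For signs, $\pi=(1-p,p)$ with $p=(1-e^{-4/\sigma^2})/2$, and Section 2 is the case $p=0.1$. For circles and spheres $H_0=\infty$, so inconsistency holds at every finite $\tau>H_1$.

**Gaussian irrelevant features.** Let $\mu=\mathcal N(0,1)$ and $t=\sqrt{1+8/\sigma^2}$. The spectrum is geometric with ratio $(t-1)/(t+1)$ [17, §4.3.1], so its mean index is $(t-1)/2$. The function $\psi_j(u)e^{-u^2/4}$ is an eigenfunction of $tu^2/4-t^{-1}\partial_u^2-1/2$ with eigenvalue $j$. Taking the Rayleigh quotient at $e^{-u^2/4}$ gives
$$\sum_j j(\mu\psi_j)^2=\frac{(t-1)^2}{4t}<\frac{t-1}2 .$$
Thus $H_*<H_1$, and the range in Proposition 1 is nonempty for every bandwidth.

## 6 Conclusion and Discussions

Irrelevant features affect KMM in two ways. They regularize the weights, and they weaken the part of the kernel that detects the shift. These effects set in at different dimensions, governed by $H_1$ and $H_\infty$. Dimension reduction removes both, which is a reason to combine it with an explicit penalty such as that of [7].

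The results are asymptotic and keep the bandwidth per feature fixed. They do not cover the boundary values of $\tau$, or $\tau>H_0$ with continuous $Z$. The limiting error in range (ii) remains open, as does the sharpness of $H_1$ without symmetry.

## Appendix

We identify $f\in L^2(P)$ with the measure $fP$, and write $\|f\|_2$ for its norm in $L^2(P)$. We put $V_\lambda\nu=\int V_\lambda(\cdot,x)\,d\nu(x)$. On $L^2(P)$ this is an orthogonal projection, and every $f$ in its range satisfies $f(x)^2\le V_\lambda(x,x)\|f\|_2^2$. Mercer's theorem gives $\|\nu\|_k^2=\sum_\alpha\lambda_\alpha(\nu\varphi_\alpha)^2$. The $\epsilon_i$ are independent fair signs, and $\nu_\beta$ denotes $\nu_w$ at the true weights.

### A Proof of Theorem 3

**Step 1: Duality.** Let $\mathcal B$ be the unit ball of the RKHS. Restrict the weights to $|w_i-\beta(x_i)|\le b$. The minimax theorem gives
$$\min_w L(w)\le\sup_{f\in\mathcal B}\{\nu_\beta f-bP_n|f|\}
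=\sup_{f\in\mathcal B}\{(P_n-P)(\beta f-b|f|)-(Q_m-Q)f-bP|f|\}.$$
Assign half of the last term to each empirical process and symmetrize. We then use the contraction inequality with an offset [18]: for $B$-Lipschitz functions $\phi_i$ and any functional $\Omega$,
$$\mathbb E_\epsilon\sup_f\Big\{\Omega(f)+\sum_i\epsilon_i\phi_i(f(x_i))\Big\}\le\mathbb E_\epsilon\sup_f\Big\{\Omega(f)+B\sum_i\epsilon_if(x_i)\Big\}.$$
It applies to $\phi_i(t)=\beta(x_i)t-b|t|$. It therefore suffices to bound
$$\mathbb E\sup_{f\in\mathcal B}\{\eta f-cP|f|\},\qquad \eta=\frac1N\sum_{i=1}^N\epsilon_i\delta_{X_i},\qquad c=\frac b{4B},$$
where $N\in\{n,m\}$ and the $X_i$ are independent with law at most $BP$. For any function $G$ with $|G|\le c$, the supremum is at most $\|\eta-G\|_k$. We construct a suitable $G$.

**Step 2: Repeated clipping.** Fix $\delta\in(0,1/16]$ with $4\delta^{1/4}\le c$. For $j\ge0$, put
$$\delta_j=16^{-j}\delta,\qquad c_j=\delta_j^{1/4},\qquad t_j=\Big(\frac{An}{N\delta_j}\Big)^{1/s},\qquad V_j=V_{t_j\Lambda}.$$
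Then $V_j(x,x)\le N\delta_j$, $t_j\le C\delta_j^{-1/s}$, and $\sum_jc_j=2\delta^{1/4}\le1$.

Let $\chi_j$ be the odd function with derivative $\chi_j'(t)=\min\{1,(|t|/c_j-1)_+\}$. It is 1-Lipschitz, vanishes on $[-c_j,c_j]$, and satisfies $|t-\chi_j(t)|\le2c_j$. Its derivative is $c_j^{-1}$-Lipschitz. Define
$$h_0=V_0\eta,\qquad h_{j+1}=V_{j+1}\chi_j(h_j),\qquad G=\sum_{j\ge0}\big(h_j-\chi_j(h_j)\big).$$
Thus the excess at each level is projected to a smaller space and clipped again. The sum is finite because $V_j$ is eventually zero, and $|G|\le c$. Also
$$\eta-G=(\eta-V_0\eta)+\sum_{j\ge0}(I-V_{j+1})\chi_j(h_j).$$
By (1), at most $Ant^{-s}$ eigenvalues are at least $t\Lambda$. Hence
$$\mathbb E\|\eta-V_0\eta\|_k^2\le\frac BN\sum_{\lambda_\alpha<t_0\Lambda}\lambda_\alpha\le\frac{B\Lambda}N\int_0^{t_0}Ant^{-s}\,dt\le C\Lambda,$$
and consequently
$$\mathbb E\|\eta-G\|_k\le C\sqrt\Lambda+\sqrt\Lambda\sum_{j\ge0}\big(t_{j+1}\,\mathbb E\|\chi_j(h_j)\|_2^2\big)^{1/2}. \tag{2}$$

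**Step 3: The effect of one point.** Regard $h_j=h_j[\eta]$ as a function of an arbitrary finite signed measure. Fix $\eta$ and a sign. Let $d_j(x,y)$ be the change in $h_j(y)$ when a mass $1/N$ with that sign is added at $x$. We claim that, for all $x$ and $y$,
$$\|d_j(x,\cdot)\|_2^2\le\frac\delta N,\qquad |d_j(x,y)|\le\sqrt{\delta_j},\qquad \|d_j(\cdot,y)\|_2^2\le\frac{4\delta_j}N. \tag{3}$$
The first bound holds for $d_0=\pm V_0/N$. It persists because each step of the recursion is 1-Lipschitz on $L^2(P)$. The second follows because $d_j(x,\cdot)$ lies in the range of $V_j$.

For the third, define the operator $D_jf=\int d_j(x,\cdot)f(x)\,dP(x)$. Since $d_j(\cdot,y)=D_j^*V_j(\cdot,y)$, the third bound at level $j$ follows from $\|D_j\|\le2/N$. We prove this by induction, starting from $\|D_0\|\le1/N$. Taylor's formula gives
$$D_{j+1}=V_{j+1}(M_jD_j+R_j).$$
Here $M_j$ is multiplication by $\chi_j'(h_j[\eta])\in[0,1]$, which does not depend on $x$. The kernel of $R_j$ is bounded in absolute value by $d_j^2/(2c_j)$. By the Schur test and (3) at level $j$,
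$$\|R_j\|\le\frac1{2c_j}\Big(\frac\delta N\cdot\frac{4\delta_j}N\Big)^{1/2}\le\frac{c_j}N .$$
Therefore $\|D_{j+1}\|\le(1+\sum_{i\le j}c_i)/N\le2/N$, which completes the induction.

**Step 4: Concentration.** Return to the random $\eta$ and fix $y$. The variable $h_j(y)$ is odd in the signs, so it has mean zero. Consider its Doob martingale as the pairs $(\epsilon_i,X_i)$ are revealed. The $i$th increment is unchanged if we subtract from $h_j(y)$ its value with the $i$th point deleted. By (3), this increment has absolute value at most $2\sqrt{\delta_j}$ and conditional variance at most $4B\delta_j/N$.

Freedman's inequality [19] states that a martingale started at 0, with increments bounded by $K$ and total conditional variance at most $\Sigma$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\Sigma+2Kx/3))$. It follows that $\mathbb E|h_j(y)|^q\le C_q\delta_j^{q/2}$ for every $q\ge2$. Since $\chi_j(t)^2\le|t|^q/c_j^{q-2}$,
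$$\mathbb E\|\chi_j(h_j)\|_2^2\le C_q\,\delta_j^{q/4}.$$
Take $q=4+4/s$. The $j$th term of the sum in (2) is then at most $C\sqrt{\delta_j}$, and these bounds are summable. ∎

### B Proof of Theorem 1(ii)

The eigenvalues of $k$ are $\gamma_j\omega$, where $\omega$ ranges over the products $\pi_{j_1}\cdots\pi_{j_r}$. Let $\tilde k=(k_Z+1)\otimes k_U^{\otimes r}$.

**Lemma 1:** *Let $H_1<\tau<H_0$. There are a constant $A$, numbers $\Lambda=\Lambda_n$, and exponents $s=s_n$ converging to a limit in $(0,1)$, such that $k$ and $\tilde k$ satisfy (1) for large $n$. Moreover, for each fixed $t>0$ and all large $n$, the projection $V_{t\Lambda}$ of $k$ has rank at least $nt^{-s}/A$.*

*Proof.* We use exponential tilting, as in [20]. Let $\pi^{(s)}$ be the distribution proportional to $\pi_j^s$. Its entropy has derivative $-s\operatorname{Var}_{\pi^{(s)}}(\log\pi_j)<0$, equals $H_1$ at $s=1$, and tends to $H_0$ as $s\downarrow0$. Choose $s$ so that this entropy is $(\log n)/r$.

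Draw $j_1,\dots,j_r$ independently from $\pi^{(s)}$. Put $S=-\log\omega$ and $\Lambda=r^{-1/(2s)}e^{-\mathbb ES}$. The choice of $s$ means that $(\sum_j\pi_j^s)^re^{s\mathbb ES}=n$. Let $\mathcal M(\lambda)$ count the products $\omega\ge\lambda$, with multiplicity. For $u=-\log(t\Lambda)$, a change of measure gives
$$\mathcal M(t\Lambda)=nt^{-s}\sqrt r\;\mathbb E\big[e^{-s(u-S)}\mathbf 1\{S\le u\}\big].$$
By A3, the summands of $S$ have variance bounded away from zero and bounded third moments. The Berry–Esseen theorem has two consequences. Every unit interval has probability at most $C/\sqrt r$. Also, for a large constant $K$, every interval of length $K$ within distance $\sqrt r$ of $\mathbb ES$ has probability at least $1/\sqrt r$.

The first fact gives $\mathcal M(t\Lambda)\le Cnt^{-s}$ for all $t$. For fixed $t$ we have $u-\mathbb ES=O(\log r)$, so the second gives $\mathcal M(t\Lambda)\ge e^{-K}nt^{-s}$ for large $n$.

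By transitivity, the spectral projections of $k_U^{\otimes r}$ have constant diagonal. Hence
$$V_{t\Lambda}(x,x)=\sum_je_j(z)^2\mathcal M(t\Lambda/\gamma_j)\le Cnt^{-s}\sum_j\gamma_j^se_j(z)^2 .$$
Now A2 gives (1), and the same argument applies to $\tilde k$. The rank is at least $\mathcal M(t\Lambda/\max_j\gamma_j)$, which gives the lower bound. ∎

**The optimal value is small.** Theorem 3 provides $w\in[0,B]^n$ with
$$L(w)^2+\pi_0^r(\nu_w1)^2\le\|\nu_w\|_{\tilde k}^2=O_P(\Lambda).$$
To make its mean exactly 1, mix $w$ with the constant vector $0$ or $B$. Since $b\le1\le B-b$, a mixing fraction of at most $|\nu_w1|/b$ suffices. Each of these two vectors has $\mathbb EL^2\le C(\pi_0^r+1/n)=O(\pi_0^r)$, because $\tau>H_\infty$. Convexity of $L$ now gives
$$L(\hat\beta)^2=O_P(\Lambda). \tag{4}$$

**Weights near $\beta$ cannot attain it.** Fix $t\ge1$, and put $V=V_{t\Lambda}$ and $F=V\nu_\beta$. Then $F$ is the sum of the independent centered functions
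$$\zeta_i=\frac{\beta(z_i)V(x_i,\cdot)-V\beta}n,\qquad \zeta_{n+j}=-\frac{V(x'_j,\cdot)-V\beta}m .$$
They satisfy $\|\zeta_l\|_2^2\le C/n$, $\|\zeta_l\|_\infty\le C$, and $\mathbb E\langle\zeta_l,f\rangle^2\le C\|f\|_2^2/n^2$ for every $f\in L^2(P)$. So the diagonal and off-diagonal parts of $\|F\|_2^2=\sum_{l,l'}\langle\zeta_l,\zeta_{l'}\rangle$ both have variance $O(1/n)$. The mean of $\|F\|_2^2$ is at least $(b^2\operatorname{rank}V-B^2)/n$. Thus, with probability tending to 1,
$$\|F\|_2^2\ge\frac{b^2t^{-s}}{2A}.$$
Since $F-\zeta_i$ is independent of $x_i$, we also have $\mathbb EF(x_i)^2\le2\mathbb E\|F-\zeta_i\|_2^2+C=O(1)$. Hence $P_nF^2=O_P(1)$.

Now $V\nu_{\hat\beta}=F+\frac1n\sum_i(\hat\beta_i-\beta(z_i))V(x_i,\cdot)$. Expanding the square and using the Cauchy–Schwarz inequality,
$$\frac{L(\hat\beta)^2}{t\Lambda}\ge\|V\nu_{\hat\beta}\|_2^2\ge\|F\|_2^2-2\sqrt{\mathcal E_n\,P_nF^2}.$$
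By (4), choose $K$ so that $L(\hat\beta)^2\le K\Lambda$ with probability at least $1-\varepsilon/3$. Since $s$ is bounded away from 1, we can fix $t$ with $K/t\le b^2t^{-s}/(4A)$. For large $n$, with probability at least $1-2\varepsilon/3$,
$$\sqrt{\mathcal E_n\,P_nF^2}\ge\frac{b^2}{8At}.$$
Together with $P_nF^2=O_P(1)$, this proves (ii). ∎

### C Proofs of Theorem 1(i), (iii), (iv) and Proposition 1

**Part (i).** Every cell has expected count at least $n^c$ in both samples, for some $c>0$. By Chernoff's inequality and a union bound, all counts are $1+o_P(1)$ times their means, uniformly over cells. The weights $w_i=Q_m(\{x_i\})/P_n(\{x_i\})$ therefore converge uniformly to $\beta$. With probability tending to 1, they are feasible and have $L(w)=0$. Since $k$ is strictly positive definite, all minimizers then have the same cell totals, and $w$ has the least norm among them. ∎

For the remaining parts, $\tau<H_1$. Fix $\tau'\in(\tau,H_1)$ and put $\lambda=e^{-r\tau'}$, so that $n\lambda\to0$. Split the expansion of $k$ as $k^++k^-$, according to whether $\omega\ge\lambda$ or $\omega<\lambda$. The law of large numbers under $\pi^{\otimes r}$ gives
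$$\rho_n:=\int k^+(x,x)\,dP(x)=\sum_{\omega\ge\lambda}\omega\to0 .$$
The next two lemmas use only the assumptions on $\beta$ and $k_U$ in Proposition 1.

**Lemma 2:** *Uniformly over $w\in[0,B]^n$,*
$$n\|\nu_w\|_{k^-}^2=\frac1n\sum_iw_i^2+\frac nm+o_P(1).$$

*Proof.* Let $v_1,\dots,v_N$, with $N=n+m$, be the feature vectors of the pooled sample in the RKHS of $k^-$. They are independent and satisfy
$$\|v_l\|\le1,\qquad \mathbb E(1-\|v_l\|^2)\le B\rho_n,\qquad \mathbb E\langle v_l,f\rangle^2\le B\lambda\|f\|^2 .$$
The diagonal terms give the stated expression. It remains to show that $\mathbb E\Gamma=o(N)$, where
$$\Gamma=\sup_{c\in[-1,1]^N}\Big|\sum_{l\ne l'}c_lc_{l'}\langle v_l,v_{l'}\rangle\Big| .$$
Averaging over subsets $I$ of the indices gives
$$\mathbb E\Gamma\le4\max_I\,\mathbb E\sup_{f\in\mathcal F_I}\sum_{l\notin I}|\langle f,v_l\rangle|,\qquad \mathcal F_I=\Big\{\sum_{l\in I}c_lv_l:|c_l|\le1\Big\}.$$
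Condition on $(v_l)_{l\in I}$. The mean of the sum is at most $N\sqrt{B\lambda}\,\|f\|$, and $\|f\|^2\le N+\Gamma$ on $\mathcal F_I$. By symmetrization and contraction, the expected supremum of the centered sum is at most
$$2\sum_{l'\in I}\mathbb E\Big|\Big\langle v_{l'},\sum_{l\notin I}\epsilon_lv_l\Big\rangle\Big|\le2N\sqrt{BN\lambda}.$$
Hence $\mathbb E\Gamma/N\le4\sqrt{BN\lambda}\,\big(2+\sqrt{1+\mathbb E\Gamma/N}\big)$, which forces $\mathbb E\Gamma/N\to0$. ∎

We also need comparison weights. Let $h(z)$ take values in a compact subinterval of $(0,B)$, with $Ph=1$. The weights $w^h_i=h(z_i)+1-P_nh$ are feasible with probability tending to 1, and
$$\nu_{w^h}-(h-\beta)P=h(P_n-P)-(Q_m-Q)+(1-P_nh)P_n .$$
Each term on the right has squared $k^+$-norm $O_P(\rho_n/n)$ and squared $k$-norm $O_P(1/n)$. Taking $h=\beta$ for the second statement, we obtain
$$n\|\nu_{w^h}-(h-\beta)P\|_{k^+}^2\to0,\qquad L(\hat\beta)^2=O_P(1/n). \tag{5}$$
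The second statement holds for every $\tau$.

**Lemma 3:** *If $H_*<\tau<\infty$, then $\frac1n\sum_i(\hat\beta_i-\beta(z_i))f(z_i)\to0$ for every $f\in L^2(P_Z)$.*

*Proof.* Fix $\tau''\in(H_*,\tau)$. Let $1_r$ be the projection of the constant function on $\mathcal U^r$ onto the eigenfunctions with $\omega\ge e^{-r\tau''}$. The squared coefficients of the constant form a product distribution, so $\|1-1_r\|_2\to0$ by the law of large numbers.

The function $e_j1_r$ has squared RKHS norm at most $e^{r\tau''}/\gamma_j=o(n)$. By (5), $\nu_{\hat\beta}(e_j1_r)\to0$. For any $f\in L^2(P)$ we have $\mathbb E|\nu_{\hat\beta}f|\le2B\|f\|_2$. Hence $\nu_{\hat\beta}f\to0$ for $f=e_j$, and by completeness for all $f\in L^2(P_Z)$. Finally, subtract $\nu_\beta f\to0$. ∎

**Proposition 1 and part (iii).** Compare $\hat\beta$ with $w^\beta$. Lemma 2 and (5) give $\frac1n\sum_i\hat\beta_i^2\le P\beta^2+o_P(1)$. Lemma 3 with $f=\beta$ gives
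$$\frac1n\sum_i\hat\beta_i^2=P\beta^2+\mathcal E_n+o_P(1).$$
So $\mathcal E_n\to0$. Under A3 we have $H_*=H_\infty$, which gives (iii). ∎

**Part (iv).** Here $n\|(1-\beta)P\|_k^2\le B^2n\pi_0^r\to0$. Comparison with $w^1$, using Lemma 2 and (5), gives $\frac1n\sum_i\hat\beta_i^2\le1+o_P(1)$. The mean weight tends to 1, so the claim follows. ∎

### D Proof of Theorem 2

Write $\hat\nu=\nu_{\hat\beta}$, so that
$$\Delta_n=\hat\nu g+\frac1n\sum_i\hat\beta_i\big(\ell(z_i,y_i)-g(z_i)\big).$$

**Part (a).** Given the features, $n$ times the variance of $\Delta_n$ is $\frac1n\sum_i\hat\beta_i^2v(z_i)$. By Lemma 3 with $f=\beta v$, this is at least $P(\beta^2v)+\mathcal E_n\inf v+o_P(1)$. All these terms are bounded, so Theorem 1(ii) gives the claim.

**Part (b).** Replacing $\hat\beta_i$ by $\beta(z_i)$ in the sum changes it by a centered term with conditional variance $O(\mathcal E_n/n)=o_P(1/n)$. It remains to show that $n\pi_0^r\,\hat\nu g\to-Qa$.

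Let $k^0=\pi_0^rk_Z$, which is part of $k^+$, and put $J(w)=n\|\nu_w\|_{k-k^0}^2$. For small fixed $\theta\ne0$, take $w=w^{\beta+\theta a}$ and write $\nu_w=\theta aP+\nu'$. By (5), $n\|\nu'\|_{k^+}^2\to0$. Since $a$ depends only on $z$, we have $\|aP\|_{k^+-k^0}=0$. Lemma 2 and Theorem 1(iii) then give
$$J(w)-J(\hat\beta)\le2\theta\,Qa+\theta^2Pa^2+o_P(1).$$
The derivative of $nL^2$ at $\hat\beta$ in the direction $w-\hat\beta$ is nonnegative, and $J$ is convex. Therefore
$$0\le2n\langle\hat\nu,\nu_w-\hat\nu\rangle_{k^0}+J(w)-J(\hat\beta).$$
Because $\hat\nu1=0$, we have $\langle\hat\nu,aP\rangle_{k^0}=\pi_0^r\,\hat\nu(T_Za)=\pi_0^r\,\hat\nu g$. Also $\langle\hat\nu,\nu'-\hat\nu\rangle_{k^0}\le\|\nu'\|_{k^0}^2/4=o_P(1/n)$. Hence
$$0\le2\theta\big(n\pi_0^r\,\hat\nu g+Qa\big)+\theta^2Pa^2+o_P(1).$$
Using both signs of $\theta$ gives $|n\pi_0^r\,\hat\nu g+Qa|\le|\theta|Pa^2/2+o_P(1)$. Letting $\theta\to0$ completes the proof. ∎
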